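# Sure Screening by Forward Trace Pursuit: Sample Size and Path Length for SAVE and Directional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that forward trace pursuit is screening consistent when it is based on sliced average variance estimation or directional regression, and we weaken the known conditions for sliced inverse regression. Suppose that $s$ of $p$ predictors are active and that the trace increments have margin $\delta$. All active predictors are found within $K\le Cs\,e^{C\sqrt{\log s}}\log(2/\delta)$ steps once $n\delta\ge C(\log p+K\log n)$. For normal predictors and $\delta\asymp n^{-a}$ with $0<a<1/2$, this sample size is optimal among all screening methods, up to a constant. The factor $e^{C\sqrt{\log s}}$ is also necessary: for both second-order kernels, there are well-conditioned normal designs on which the algorithm needs $s\,e^{c\sqrt{\log s}}$ steps. A stopping rule followed by one deletion pass recovers the active set exactly.

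## 1. Introduction

Forward selection is attractive when predictors far outnumber observations, because it only ever fits small models. Its value as a screening device depends on how many observations it needs, and on how many variables it admits before the last active one. We study both questions without a model for the response.

Let $X=(x_1,\ldots,x_p)^T$ be the predictor and $Y$ the response. The target is a set $\mathcal A$ of size $s\ge1$ with
$$Y\perp\!\!\!\perp X_{\mathcal A^c}\mid X_{\mathcal A}.\tag{1.1}$$
Forward trace pursuit (FTP), due to Yu, Dong and Zhu (2014), repeatedly adds the predictor that most increases the trace of a dimension reduction kernel. The kernel may come from sliced inverse regression (SIR; Li, 1991), sliced average variance estimation (SAVE; Cook and Weisberg, 1991) or directional regression (DR; Li and Wang, 2007). The last two can detect symmetric effects that SIR misses.

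The main result of Yu et al. (2014, Theorem 5.1) extends the analysis of Wang (2009) to the SIR kernel. It assumes well-conditioned normal predictors, $\log p=O(n^\xi)$, $s=O(n^{\xi_0})$, and a margin $\delta\asymp n^{-\xi_{\min}}$ with $0<\xi_{\min}<1/2$. It states that FTP covers $\mathcal A$ within $O(n^{\xi_0+\xi_{\min}})$ steps if
$$\xi+2\xi_0+2\xi_{\min}<1.\tag{1.2}$$
The corresponding question for SAVE and DR was left open.

Two lines of work are close to this question. The first concerns greedy least squares. Das and Kempe (2011) and Elenberg et al. (2018) analyze it through weak submodularity, and Zhang (2011) and Kozbur (2017) obtain model sizes of order $s$. The SIR trace is a least squares criterion, so short paths are to be expected for it. Section 2.2 explains why the second-order traces are different.

The second line concerns selection in index models. Neykov et al. (2015) found the optimal sample size $s\log p$ for SIR in single-index models with identity covariance and coefficients of equal magnitude. Among stepwise methods that detect second-order effects, the theory of Jiang and Liu (2014) requires $p^2=o(n\delta^2)$ in terms of their margin, unless marginal screening is applied first. The theory of Li and Liu (2017) assumes bounded $s$, fixed signal strength and polynomial $p$. Qian et al. (2019) allow exponential $p$ and include SAVE, but study a penalized estimator.

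In this paper we analyze the unmodified FTP algorithm for all three kernels and obtain the following.

1. In the setting of Yu et al. (2014), condition (1.2) can be replaced by $\xi+\xi_{\min}<1$. No screening method succeeds uniformly when $\xi+\xi_{\min}>1$.
2. The number of steps falls from order $s/\delta$ to order $s\,e^{C\sqrt{\log s}}\log(2/\delta)$, whatever the structural dimension. If that dimension is bounded, order $s\log(2/\delta)$ suffices.
3. For SAVE and DR, the worst-case number of steps is $s\,e^{\Theta(\sqrt{\log s})}$ when $1/\delta$ is polynomial in $s$. In particular it exceeds $s$ times every power of $\log s$.
4. The general upper bound extends to a class of sub-Gaussian predictors, and it yields exact selection.

Section 2 studies the population trace increments. Section 3 gives the screening and selection theorems, and Section 4 gives the lower bounds. Section 5 discusses what remains open. All proofs are in the Appendix.

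## 2. Trace increments at the population level

### 2.1. Some preliminaries

Let $E(X)=0$ and let $\Sigma=\mathrm{Var}(X)$ be nonsingular. Write $X=A^TZ$, where $\mathrm{Var}(Z)=I_p$ and $A$ has columns $a_1,\ldots,a_p$. The usual choice is $A=\Sigma^{1/2}$. Other choices rotate $Z$ and change none of the traces below.

Fix slices $J_1,\ldots,J_H$ that partition the range of $Y$, and put
$$p_h=\Pr(Y\in J_h),\qquad \mu_h=E(Z\mid Y\in J_h),\qquad V_h=E(ZZ^T\mid Y\in J_h).$$
The three kernels are
$$M^{\rm SIR}=\sum_hp_h\mu_h\mu_h^T,\qquad M^{\rm SAVE}=\sum_hp_h(I_p-V_h+\mu_h\mu_h^T)^2,$$
$$M^{\rm DR}=\sum_{h,l}p_hp_l(2I_p-V_h-V_l+\mu_h\mu_l^T+\mu_l\mu_h^T)^2.$$
Expanding the last square gives the expression used by Yu et al. (2014).

Let $M$ be any one of these kernels, with trace $\theta$ and rank $d$. For SIR, $d\le H-1$. For normal $X$, $d$ is at most the structural dimension. Let $M_{\mathcal F}$ be the same kernel computed from $X_{\mathcal F}$, with $\mathrm{tr}(M_\varnothing)=0$, and define
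$$\Delta_{j|\mathcal F}=\mathrm{tr}(M_{\mathcal F\cup j})-\mathrm{tr}(M_{\mathcal F}),\qquad j\notin\mathcal F .$$
We use three conditions.

* **(A1)** We have $\min_hp_h\ge p_0>0$, and $E\exp\{(v^TZ)^2/\sigma^2\}\le2$ for every unit vector $v$. The mean $E(X\mid X_{\mathcal A})$ is linear in $X_{\mathcal A}$. For SAVE and DR, $\mathrm{Var}(X\mid X_{\mathcal A})$ is also nonrandom.
* **(A2)** $\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)\le\kappa$.
* **(A3)** For some $\delta\in(0,1]$, $\max_{j\in\mathcal A\setminus\mathcal F}\Delta_{j|\mathcal F}\ge\delta$ whenever $\mathcal A\not\subseteq\mathcal F$.

The requirements on $X$ in (A1) hold for normal predictors, and for independent predictors that are uniformly sub-Gaussian after standardization. Conditions (A2) and (A3) are the eigenvalue and margin conditions of Yu et al. (2014). Throughout, $c,C,C_0,C_1,\ldots$ are positive constants depending only on $(p_0,\sigma,\kappa)$.

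### 2.2. A common form for the three kernels

Embed $\mathbb R^p$ in $\mathbb R^{p+1}$ as the orthogonal complement of a unit vector $a_0$. Let $P_{\mathcal F}$ project onto the span of $a_0$ and $\{a_j:j\in\mathcal F\}$. Put
$$Q_{\mathcal F}=I_{p+1}-P_{\mathcal F},\qquad u_{j|\mathcal F}=Q_{\mathcal F}a_j/\|Q_{\mathcal F}a_j\|.$$
Define a family $\{B_r\}$ of at most $H^2$ symmetric matrices by
$$\begin{aligned}
\text{SIR:}\quad&B_h=(p_h/2)^{1/2}(a_0\mu_h^T+\mu_ha_0^T),\\
\text{SAVE:}\quad&B_h=p_h^{1/2}(I_p-V_h+\mu_h\mu_h^T),\\
\text{DR:}\quad&B_{hl}=(p_hp_l)^{1/2}(2I_p-V_h-V_l+\mu_h\mu_l^T+\mu_l\mu_h^T).
\end{aligned}$$
For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm F}$ is the Frobenius norm.

**Proposition 2.1.**

1. *We have $\mathrm{tr}(M_{\mathcal F})=\sum_r\|P_{\mathcal F}B_rP_{\mathcal F}\|_{\rm F}^2$. With $u=u_{j|\mathcal F}$,*
$$\Delta_{j|\mathcal F}=\sum_r\{2\|P_{\mathcal F}B_ru\|^2+(u^TB_ru)^2\}.\tag{2.1}$$
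2. *Under (A1), $B_r=P_{\mathcal A}B_rP_{\mathcal A}$ and $\|B_r\|\le C$. Hence $\theta\le Cs$ and $\Delta_{j|\mathcal F}\le C$, and $\Delta_{j|\mathcal F}=0$ if $\mathcal A\subseteq\mathcal F$. If the kernel is SIR or $X$ is normal, then $\theta\le C$.*
3. *Under (A2), $\sum_{j\notin\mathcal F}\Delta_{j|\mathcal F}\le2\kappa\theta$.*

The two-sided projection in part 1 causes the main difficulty. Take two uncorrelated predictors and a single matrix with diagonal entries $\epsilon$ and off-diagonal entries $1$. Each predictor alone gains $\epsilon^2$, while the pair gains $2+2\epsilon^2$. The submodularity ratio can therefore be of order $\delta$, even when $\Sigma=I$. Path length bounds based on that ratio retain the factor $s/\delta$.

### 2.3. The length of nearly greedy paths

For distinct indices $j_1,j_2,\ldots$, put $\mathcal F_k=\{j_1,\ldots,j_k\}$. Call the sequence *admissible* if, at every step $k$,
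$$g_k:=\Delta_{j_k|\mathcal F_{k-1}}\ge\frac14\max\Big\{\delta,\ \max_{j\notin\mathcal F_{k-1}}\Delta_{j|\mathcal F_{k-1}}\Big\}.\tag{2.2}$$
This is a weak greedy rule in the sense of Temlyakov (2000).

**Theorem 2.1.** *Under (A1)–(A3), every admissible sequence has length at most*
$$K=\Big\lceil C_1\,s\log(2/\delta)\,\min\big\{d,\ e^{C_1\sqrt{\log s}}\big\}\Big\rceil .\tag{2.3}$$

We take $C_1\ge2$, so that $K\ge s$. The second term in the minimum matters because the rank of a second-order kernel can be as large as $s$.

## 3. Screening consistency of forward trace pursuit

Given an i.i.d. sample of size $n\ge3$, let $\hat M_{\mathcal F}$ and $\hat\Delta_{j|\mathcal F}$ be computed from the empirical distribution after centering the predictors. The FTP algorithm is as follows.

(a) Start from $\mathcal S^{(0)}=\varnothing$.

(b) At step $k$, choose $j_k\notin\mathcal S^{(k-1)}$ to maximize $\hat\Delta_{j|\mathcal S^{(k-1)}}$, and put $\mathcal S^{(k)}=\mathcal S^{(k-1)}\cup j_k$. Candidates that give a singular sample covariance are skipped, and ties are broken arbitrarily.

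(c) End after $n$ steps, or earlier if no candidate remains.

Let $k^*=\min\{k:\mathcal A\subseteq\mathcal S^{(k)}\}$, with $k^*=\infty$ if there is no such $k$. Our main result is the following.

**Theorem 3.1.** *Let the kernel be SIR, SAVE or DR. Assume (A1)–(A3) and*
$$n\delta\ge C_2(\log p+K\log n).\tag{3.1}$$
*With probability at least $1-(np)^{-1}$, we have $k^*\le K$ and the sequence $j_1,\ldots,j_{k^*}$ is admissible.*

Treating a sample greedy path as a weak greedy population path is a device of Bühlmann (2006) and Ing and Lai (2011). We combine it with part 3 of Proposition 2.1, which bounds the number of admissible continuations independently of $p$. This is why $\log p$ is not multiplied by $K$ in (3.1).

**Corollary 3.1.** *Assume (A1)–(A3) with fixed $(p_0,\sigma,\kappa)$. Let $\log p=O(n^\xi)$, $s=O(n^{\xi_0})$ and $\delta\asymp n^{-\xi_{\min}}$. Then $K=s\,n^{o(1)}$, and $K=O(s\log n)$ if $d$ is bounded. Moreover $\Pr(k^*\le K)\to1$ in each of the following cases.*

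1. *$\max(\xi,\xi_0)+\xi_{\min}<1$.*
2. *$X$ is normal or the kernel is SIR, $\xi_{\min}<1/2$, and $\xi+\xi_{\min}<1$.*

Case 2 contains Theorem 5.1 of Yu et al. (2014), and it places no restriction on $\xi_0$.

We consider two ways of choosing a model from the path. The first is the rule of Yu et al. (2014), which takes $\hat m$ to minimize, over $k\ge1$,
$$\mathrm{BIC}(k)=-\log\mathrm{tr}(\hat M_{\mathcal S^{(k)}})+k(\log n+2\log p)/n .$$
The second stops and then trims, as in Ing and Lai (2011). Put $c_k=\omega(k\log n+\log p)$. Let $\hat k$ be the first $k$ with $n\hat\Delta_{j_{k+1}|\mathcal S^{(k)}}\le c_{k+1}$, or the end of the path if there is none. Define
$$\hat{\mathcal A}=\{j\in\mathcal S^{(\hat k)}:\ n\hat\Delta_{j|\mathcal S^{(\hat k)}\setminus j}>c_{\hat k}\}.$$

**Theorem 3.2.** *Under the conditions of Theorem 3.1, the following hold with probability at least $1-(np)^{-1}$.*

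1. *If $n\delta>4\theta(\log n+2\log p)$, then $\mathcal A\subseteq\mathcal S^{(\hat m)}$.*
2. *If $\omega\ge C_0$ and $c_K\le n\delta/2$, then $\hat k=k^*$ and $\hat{\mathcal A}=\mathcal A$.*

For SIR or normal $X$, the condition in part 1 follows from (3.1) when $C_2$ is large. In either case of Corollary 3.1, the choice $\omega=\log n$ gives selection consistency without knowledge of $s$, $d$ or $\delta$.

## 4. Sharpness of the screening theorem

### 4.1. The sample size

**Theorem 4.1.** *There is an absolute constant $C_3$ with the following property. Suppose $C_3s\delta\le1$. Let $\hat{\mathcal S}$ be any estimator with $|\hat{\mathcal S}|\le m$, where $1\le m\le p-s$. Then there is a model with $X\sim N(0,I_p)$, two equally likely slices and $|\mathcal A|=s$, satisfying (A3) for all three kernels, in which*
$$\Pr(\mathcal A\subseteq\hat{\mathcal S})\le\frac{C_3n\delta+\log2}{\log\{(p-s+1)/m\}}.$$

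Take $m=n$, $\log p\asymp n^\xi$ and $0<\xi_{\min}<1/2$. Screening consistency then requires $n\delta\ge c\log p$, and the bound tends to zero if $\xi+\xi_{\min}>1$. For normal $X$ in this range, $K\log n=o(n\delta)$, so (3.1) is optimal up to a constant. The proof is a standard Fano argument. Related lower bounds for other models appear in Neykov et al. (2015) and, for lists, in Zhu (2026).

### 4.2. The number of steps

**Theorem 4.2.** *There are absolute constants $\kappa_0$ and $C_4$ such that, for infinitely many $s$ and all sufficiently large $p$, there is a model with the following properties.*

1. *$X$ is normal, (A2) holds with $\kappa=\kappa_0$, there are two equally likely slices, and $|\mathcal A|=s$.*
2. *Condition (A3) holds for SAVE and DR with $\delta=s^{-1}e^{-C_4\sqrt{\log s}}$.*
3. *For both kernels and every $n$ satisfying (3.1),*
$$\Pr\big(k^*\ge s\,e^{\sqrt{\log s}/8}\big)\ge1-(np)^{-1}.$$

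When $1/\delta$ is polynomial in $s$, the logarithm in (2.3) is absorbed into the exponential. Theorems 3.1 and 4.2 then agree except for the constant multiplying $\sqrt{\log s}$. The long path persists however large the sample is.

## 5. Discussions

Under the margin condition, the SAVE and DR versions of FTP screen from a sample of the same order as the SIR version throughout the range considered by Yu et al. (2014). Their paths are nearly linear in $s$, but the overhead can exceed every power of $\log s$. The example in Theorem 4.2 is very large, so it identifies the worst case and says little about moderate $s$.

We have not shown that the term $K\log n$ in (3.1) is necessary. For normal predictors it matters only when $\xi_{\min}\ge1/2$. The best constant in front of $\sqrt{\log s}$ is also unknown. As in Yu et al. (2014), the slices are fixed in advance, and (A3) excludes interactions that no single addition can detect.

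## 6. Appendix: Proofs

### 6.1. Proofs of the results in Section 2

The traces do not change when $X$ is multiplied by a constant. Under (A2) we therefore assume that the Gram matrix of $a_0,\ldots,a_p$ has eigenvalues in $[1,\kappa]$.

Let $y=\sum_{j=0}^pb_ja_j$ and $\mathcal F^c=\{1,\ldots,p\}\setminus\mathcal F$. The vector $Q_{\mathcal F}y$ has the same coefficients as $y$ on $\mathcal F^c$, and it is the shortest such vector. Thus
$$\|b_{\mathcal F^c}\|^2\le\|Q_{\mathcal F}y\|^2\le\kappa\|b_{\mathcal F^c}\|^2.\tag{6.1}$$
In particular, $1\le\|Q_{\mathcal F}a_j\|^2\le\kappa$ for $j\in\mathcal F^c$.

**Proof of Proposition 2.1.** The standardized version of $X_{\mathcal F}$ is $U^TZ$, where the columns of $U=A_{\mathcal F}\Sigma_{\mathcal F}^{-1/2}$ are an orthonormal basis of $\mathrm{Span}\{a_j:j\in\mathcal F\}$. Its slice moments are $U^T\mu_h$ and $U^TV_hU$. Substituting these into the kernels gives the trace formula. Equation (2.1) follows from $P_{\mathcal F\cup j}=P_{\mathcal F}+uu^T$.

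For part 2, let $\Pi$ project onto $\mathrm{Span}\{a_j:j\in\mathcal A\}$. Since $(I_p-\Pi)Z$ is uncorrelated with $X_{\mathcal A}$, linearity gives $E(Z\mid X_{\mathcal A})=\Pi Z$. The variance condition, when imposed, gives $\mathrm{Var}(Z\mid X_{\mathcal A})=I_p-\Pi$. By (1.1), conditioning further on $Y$ changes neither quantity. Hence $\mu_h=\Pi\mu_h$ and, for SAVE and DR, $I_p-V_h=\Pi(I_p-V_h)\Pi$. This proves $B_r=P_{\mathcal A}B_rP_{\mathcal A}$.

Also $\mu_h\mu_h^T\preceq V_h\preceq I_p/p_h$, so $\|B_r\|\le C$. Each $B_r$ has rank at most $s+1$, and at most $2$ for SIR. If $\mathcal A\subseteq\mathcal F$, then $B_ru=0$. For normal $X$ and $D=V_h-I_p$, the Cauchy–Schwarz inequality gives
$$\|D\|_{\rm F}^2=E\{Z^TDZ-\mathrm{tr}(D)\mid Y\in J_h\}\le(2/p_h)^{1/2}\|D\|_{\rm F}.$$
These facts give the remaining assertions of part 2.

For part 3, (2.1) gives $\Delta_{j|\mathcal F}\le2\sum_r\|B_ru_{j|\mathcal F}\|^2$. By (6.1),
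$$\sum_{j\in\mathcal F^c}u_{j|\mathcal F}u_{j|\mathcal F}^T\preceq Q_{\mathcal F}AA^TQ_{\mathcal F}\preceq\kappa I_{p+1}.$$
Summing over $j$ finishes the proof. ∎

**Lemma 1.** *Let $y=\sum_{j\in\mathcal A\cup\{0\}}b_ja_j$, $R=\mathcal A\setminus\mathcal F$ and $G\subseteq R$. Then*
$$\|b_R\|^2\le\|Q_{\mathcal F}y\|^2\le2\kappa\Big\{\sum_{j\in G}(y^Tu_{j|\mathcal F})^2+\|b_{R\setminus G}\|^2\Big\}.$$

**Proof of Lemma 1.** Put $z=Q_{\mathcal F}y$. By (6.1), $\|b_R\|\le\|z\|$ and $|z^Ta_j|\le\kappa^{1/2}|y^Tu_{j|\mathcal F}|$. Therefore
$$\|z\|^2=\sum_{j\in G}b_jz^Ta_j+z^T\sum_{j\in R\setminus G}b_ja_j\le\kappa^{1/2}\|z\|\Big[\Big\{\sum_{j\in G}(y^Tu_{j|\mathcal F})^2\Big\}^{1/2}+\|b_{R\setminus G}\|\Big].$$
If $z\ne0$, divide by $\|z\|$ and square. ∎

**Proof of Theorem 2.1.** Fix an admissible sequence. Put $u_0=a_0$, $u_k=u_{j_k|\mathcal F_{k-1}}$ and $Q_k=Q_{\mathcal F_k}$. The $u_k$ are orthonormal. By Proposition 2.1 we may write
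$$y_{ir}:=B_ru_i=\sum_{j\in\mathcal A\cup\{0\}}b_{ir,j}a_j.$$
Sums over $i<k$ below include $i=0$. Equations (2.1) and (2.2) give
$$\sum_{i<k}\sum_r(y_{ir}^Tu_{j|\mathcal F_{k-1}})^2\le2g_k\qquad\text{for all }j\in\mathcal A\setminus\mathcal F_{k-1}.\tag{6.2}$$
Equation (2.1) also gives
$$g_k=2o_k+\sum_r(u_k^TB_ru_k)^2,\qquad\text{where } o_k=\sum_{i<k}\sum_r(y_{ir}^Tu_k)^2 .$$
Call $k$ a *cross step* if $o_k>g_k/4$, and a *diagonal step* otherwise. Since $\delta/4\le g_k\le C$, the steps fall into at most $C\log(2/\delta)$ classes of the form $\{k:\gamma/2<g_k\le\gamma\}$.

*Step 1: each class contains at most $4s$ diagonal steps.* Let $T$ be the set of these steps. Let $U$ have columns $u_k$, $k\in T$, and put $N_r=U^TB_rU$. Then
$$\sum_r\|N_r\|_{\rm F}^2\le\sum_{k\in T}g_k\le\gamma|T|.$$
Let $\Pi$ project onto the column space of $U^TP_{\mathcal A}$. Its rank is at most $s$, because $U^Ta_0=0$. Since $N_r=\Pi N_r$, we have $(N_r)_{kk}^2\le\Pi_{kk}\sum_i(N_r)_{ik}^2$. A diagonal step has $\sum_r(N_r)_{kk}^2\ge g_k/2\ge\gamma/4$. By the Cauchy–Schwarz inequality,
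$$\tfrac12\gamma^{1/2}|T|\le\sum_{k\in T}\Big\{\sum_r(N_r)_{kk}^2\Big\}^{1/2}\le\Big\{\mathrm{tr}(\Pi)\sum_r\|N_r\|_{\rm F}^2\Big\}^{1/2}\le(s\gamma|T|)^{1/2}.$$
Thus $|T|\le4s$.

*Step 2: there are at most $Cds\log(2/\delta)$ cross steps in all.* We use a determinant argument of the kind found in Lai and Wei (1982). Let the columns of $\eta$ be an orthonormal basis for the sum of the column spaces of the $B_r$. There are at most $d+1$ columns. Define
$$v_k=\eta^Tu_k,\qquad \Gamma_k=\delta I+\eta^TQ_{k-1}\eta,\qquad\rho_k=v_k^T\Gamma_k^{-1}v_k .$$
Then $\Gamma_{k+1}=\Gamma_k-v_kv_k^T$, so $\det\Gamma_{k+1}=(1-\rho_k)\det\Gamma_k$. Since $\delta I\preceq\Gamma_k\preceq2I$, it follows that $\sum_k\rho_k\le(d+1)\log(2/\delta)$.

The Cauchy–Schwarz inequality, Lemma 1 with $G=R$, and (6.2) give
$$o_k\le\rho_k\sum_{i<k}\sum_r\big(\delta\|y_{ir}\|^2+\|Q_{k-1}y_{ir}\|^2\big)\le\rho_k(\delta\theta+4\kappa sg_k)\le C\rho_ksg_k .$$
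Every cross step therefore has $\rho_k\ge c/s$. The claim follows, since (A3) implies $d\ge1$.

*Step 3: each class contains at most $Cs\,e^{C\sqrt{\log s}}$ cross steps.* Let $T$ now be the set of cross steps in the class, assumed nonempty. Label the active predictors $1,\ldots,s$ in order of entry, placing last any that never enter. Put $\tau(k)=|\mathcal A\cap\mathcal F_{k-1}|$. Then
$$\mathcal A\setminus\mathcal F_{k-1}=\{\tau(k)+1,\ldots,s\},$$
and $\tau(k)<s$ because $g_k>0$.

For $0\le i<\max T$, let $i^+$ be the first element of $T$ greater than $i$. For an interval $I\subseteq\{0,\ldots,s-1\}$ and an integer $0\le m\le s$, define
$$w(I,m)=\sum_{i:\,\tau(i^+)\in I}\ \sum_r\ \sum_{j=m+1}^sb_{ir,j}^2 .$$
This is additive in $I$, and it vanishes unless $I$ meets $\tau(T)$. If $I$ meets $\tau(T)$, let $m_I$ be the largest element of $I\cap\tau(T)$.

Let $k$ be the last element of $T$ with $\tau(k)=m_I$. Because $\tau$ is nondecreasing, every $i$ with $\tau(i^+)\in I$ satisfies $i<k$. For $m_I\le m\le s$, apply Lemma 1 to the corresponding $y_{ir}$, with $\mathcal F=\mathcal F_{k-1}$ and $G=\{m_I+1,\ldots,m\}$. Summing and using (6.2), we get
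$$w(I,m_I)\le4\kappa\gamma(m-m_I)+2\kappa\,w(I,m).\tag{6.3}$$

We apply (6.3) on a hierarchy of scales. Put $t=1+\lfloor e^{\sqrt{\log s}}\rfloor$, and let $L$ be the least positive integer with $t^L\ge s$. Then $L\le1+\sqrt{\log s}$. For $0\le l<L$, partition $\{0,\ldots,s-1\}$ into consecutive intervals of length $t^l$, the last possibly shorter. There are at most $2s/t^l$ of them. Let $W_l$ be the sum of $w(I,m_I)$ over those that meet $\tau(T)$, and put $W_L=0$.

For $l<L-1$, use (6.3) with $m=m_{I'}$, where $I'$ is the interval of the next partition that contains $I$. For $l=L-1$, use $m=s$, for which $w(I,s)=0$. In both cases $m-m_I\le t^{l+1}$. Summing over $I$ gives
$$W_l\le8\kappa\gamma ts+2\kappa W_{l+1},\qquad\text{and hence}\qquad W_0\le8\kappa\gamma ts(2\kappa)^L .$$
Finally, Bessel's inequality and (6.1) give
$$\frac{\gamma|T|}8\le\sum_{k\in T}o_k=\sum_{i,r}\ \sum_{k\in T,\,k\ge i^+}(y_{ir}^Tu_k)^2\le\sum_{i,r}\|Q_{i^+-1}y_{ir}\|^2\le\kappa W_0 .$$
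Thus $|T|\le64\kappa^2ts(2\kappa)^L$, which proves the claim.

Steps 1 and 2 give the first bound in (2.3). Steps 1 and 3 give the second. ∎

### 6.2. Proofs of the results in Section 3

**Lemma 2.** *Assume (A1). Fix a set $\mathcal G$ of size $m$ and a number $t\ge1$, and suppose that $\epsilon=\{(m+t)/n\}^{1/2}\le c$. With probability at least $1-e^{-t}$, all slices are nonempty, $\hat\Sigma_{\mathcal G}$ is nonsingular, and*
$$\max_{j\in\mathcal G}\big|\hat\Delta_{j|\mathcal G\setminus j}^{1/2}-\Delta_{j|\mathcal G\setminus j}^{1/2}\big|\le C\epsilon .$$

**Proof of Lemma 2.** We use two standard facts (Vershynin, 2012, Lemmas 5.2 and 5.4 and Corollary 5.17).

* The unit sphere of $\mathbb R^{m+1}$ has a subset of at most $9^{m+1}$ points such that $\|D\|\le2\max_v|v^TDv|$ for all symmetric $D$, with the maximum taken over the subset.
* An average of $n$ i.i.d. centered variables with bounded sub-exponential norm exceeds $x$ in absolute value with probability at most $2\exp\{-cn\min(x,x^2)\}$.

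Put $W=\Sigma_{\mathcal G}^{-1/2}X_{\mathcal G}$ and $\zeta_h=1\{Y\in J_h\}(1,W^T)^T$. For unit $v$, the variable $(v^T\zeta_h)^2$ has bounded sub-exponential norm by (A1). Writing $E_n$ for the sample average, a union bound gives
$$\max_h\|(E_n-E)\zeta_h\zeta_h^T\|\le C\epsilon$$
with probability at least $1-e^{-t}$.

On this event, the slice proportions and the first two slice moments of $W$ are within $C\epsilon$ of their bounded population values. The sample mean $\bar W$ and covariance $S$ satisfy $\|\bar W\|+\|S^{-1/2}-I\|\le C\epsilon$.

Form matrices $B_r'$ as in Section 2.2 from the distribution of $(W,Y)$. Form $\hat B_r'$ in the same way from the empirical distribution of $(\hat W,Y)$, where $\hat W=S^{-1/2}(W-\bar W)$. The preceding bounds imply $\|B'_r\|\le C$ and $\|\hat B_r'-B_r'\|\le C\epsilon$.

Fix $j\in\mathcal G$. Let $u\in\mathbb R^m$ be a unit vector orthogonal to all columns of $\Sigma_{\mathcal G}^{1/2}$ except that of $j$. Since $X_{\mathcal G}-\bar X_{\mathcal G}=(S^{1/2}\Sigma_{\mathcal G}^{1/2})^T\hat W$, its empirical counterpart is $\hat u=S^{-1/2}u/\|S^{-1/2}u\|$. Thus $\|\hat u-u\|\le C\epsilon$.

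Identity (2.1) is algebraic, so it applies to both distributions. It shows that $\Delta_{j|\mathcal G\setminus j}^{1/2}$ is the Euclidean norm of the array
$$\big(\sqrt2(I-uu^T)B_r'u,\ \ u^TB_r'u\big)_r,$$
and likewise with hats. The two arrays differ by at most $C\epsilon$ in norm. ∎

**Proof of Theorem 3.1.** By Proposition 2.1, an admissible sequence has at most $8\kappa\theta/\delta\le Cs/\delta$ admissible one-step extensions. By (3.1), this number is at most $n$, and also $K+1\le n$. In particular there are at most $n^{k-1}$ admissible sequences of length $k-1$. These sequences are nonrandom.

For $1\le k\le K+1$, apply Lemma 2 with $t=(k+1)\log n+2\log p$ to every set $\mathcal G$ obtained by adding one arbitrary index to such a sequence. The total failure probability is at most
$$\sum_{k=1}^{K+1}n^{k-1}p\cdot n^{-k-1}p^{-2}\le(np)^{-1}.$$
On the complementary event $\mathcal E$, each of these sets of size $k$ satisfies
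$$\max_{j\in\mathcal G}\big|\hat\Delta_{j|\mathcal G\setminus j}^{1/2}-\Delta_{j|\mathcal G\setminus j}^{1/2}\big|\le\Big\{\frac{C_0(k\log n+\log p)}n\Big\}^{1/2}\le\frac{\delta^{1/2}}4.\tag{6.4}$$
The last inequality and the hypothesis of Lemma 2 follow from (3.1) when $C_2$ is large.

Work on $\mathcal E$. Suppose $j_1,\ldots,j_{k-1}$ is admissible and does not cover $\mathcal A$. Theorem 2.1 gives $k\le K+1$, so (6.4) applies to every candidate at step $k$. Let $\Delta^*$ be the largest population increment at this step. By (A3), $\Delta^*\ge\delta$. Since $j_k$ maximizes the sample increment,
$$g_k^{1/2}\ge(\Delta^*)^{1/2}-\delta^{1/2}/2\ge(\Delta^*)^{1/2}/2 .$$
Thus $j_1,\ldots,j_k$ is admissible. By induction, the path continues and remains admissible until it covers $\mathcal A$. Theorem 2.1 now gives $k^*\le K$. ∎

**Proof of Corollary 3.1.** The orders of $K$ follow from (2.3), and they imply (3.1) for large $n$ in case 1. Adding active predictors one at a time according to (A3) shows that $s\delta\le\theta$. In case 2 we have $\theta\le C$, so $s=O(n^{\xi_{\min}})$. Case 1 then applies with $\xi_0$ replaced by $\xi_{\min}$. ∎

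**Proof of Theorem 3.2.** Work on $\mathcal E$, and let $\hat g_k$ be the sample increment at step $k$. For $k\le k^*$, (A3), (6.4) and $g_k\ge\delta/4$ give
$$9\delta/16\le\hat g_k\le9g_k/4 .$$
Hence $\mathrm{tr}(\hat M_{\mathcal S^{(k)}})\le9\theta/4$. For $2\le k\le k^*$,
$$\log\mathrm{tr}(\hat M_{\mathcal S^{(k)}})-\log\mathrm{tr}(\hat M_{\mathcal S^{(k-1)}})\ge\frac{\hat g_k}{\mathrm{tr}(\hat M_{\mathcal S^{(k)}})}\ge\frac{\delta}{4\theta}.$$
Under the condition of part 1, BIC is therefore strictly decreasing up to $k^*$. So $\hat m\ge k^*$.

For part 2, we have $n\hat g_k>n\delta/2\ge c_k$ for $k\le k^*$. If there is a step $k^*+1$, all population increments there vanish, and (6.4) gives $n\hat g_{k^*+1}\le c_{k^*+1}$. Thus $\hat k=k^*$.

The set $\mathcal G=\mathcal S^{(k^*)}$ satisfies (6.4). For an inactive $j\in\mathcal G$, we have $\Delta_{j|\mathcal G\setminus j}=0$, so $j$ is deleted. An active $j$ is the only active index outside $\mathcal G\setminus j$, so (A3) gives $\Delta_{j|\mathcal G\setminus j}\ge\delta$. Its sample increment is at least $9\delta/16$, and it is retained. ∎

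### 6.3. Proofs of the results in Section 4

Choose $z_-<0<z_+$ so that $(z_-,z_+)$ has standard normal probability $1/2$. Let $\psi$ equal $-1$ on this interval and $1$ elsewhere. For $z\sim N(0,1)$ with density $\varphi$, we have $E\psi(z)=0$ and
$$\alpha:=E\{z\psi(z)\}=2\{\varphi(z_+)-\varphi(z_-)\},\qquad\beta:=E\{z^2\psi(z)\}=2\{z_+\varphi(z_+)-z_-\varphi(z_-)\}>0.$$
Thus $\alpha=0$ exactly when the interval is symmetric.

**Lemma 3.** *Let $Z\sim N(0,I_p)$, let the vectors $\eta_l$ be orthonormal, and let $|\vartheta_l|<\pi/2$. Define $Y\in\{-1,1\}$ by*
$$\Pr(Y=y\mid Z)=\frac12+\frac y4\sin\Big\{\sum_l\vartheta_l\psi(\eta_l^TZ)\Big\},$$
*and put $\chi=\frac12\prod_l\cos\vartheta_l$. Then $\Pr(Y=y)=1/2$, and*
$$\mu_y=y\alpha\chi\sum_l\tan(\vartheta_l)\,\eta_l,\qquad V_y=I_p+y\beta\chi\sum_l\tan(\vartheta_l)\,\eta_l\eta_l^T .$$

**Proof of Lemma 3.** Write $\psi_l=\psi(\eta_l^TZ)$. The sine is the imaginary part of $2\chi\prod_l(1+\mathrm i\,\psi_l\tan\vartheta_l)$. It therefore equals $2\chi\sum_l\psi_l\tan\vartheta_l$, plus multiples of products of at least three distinct $\psi_l$. By independence and $E\psi_l=0$, these products are orthogonal to all polynomials in $Z$ of degree at most two. The result follows from $E(\psi_lZ)=\alpha\eta_l$ and $E(\psi_lZZ^T)=\beta\eta_l\eta_l^T$. ∎

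**Proof of Theorem 4.1.** Fix an asymmetric interval. Put $C_3=16/\min(\alpha^2,\beta^2)$ and $\vartheta=(C_3\delta)^{1/2}$. For $j=s,\ldots,p$, let $\mathbb P_j$ be the model of Lemma 3 with $X=Z$, all angles equal to $\vartheta$, and the $\eta_l$ equal to the coordinate vectors indexed by $\mathcal A_j=\{1,\ldots,s-1,j\}$. Define $\mathbb P_0$ in the same way from $\{1,\ldots,s-1\}$.

Since $s\vartheta^2\le1$, we have $\chi\ge1/4$ and $v:=\chi\tan\vartheta\ge\vartheta/4$. By (2.1), every unselected active predictor has SIR increment $\alpha^2v^2$. Its SAVE and DR increments are at least
$$\tfrac12\sum_y(y\beta v-\alpha^2v^2)^2\ge\beta^2v^2\qquad\text{and}\qquad\tfrac14\sum_{y,y'}\{(y+y')\beta v-2yy'\alpha^2v^2\}^2\ge2\beta^2v^2,$$
respectively. So (A3) holds for all three kernels.

The conditional probabilities of $Y=1$ under $\mathbb P_j$ and $\mathbb P_0$ lie in $[1/4,3/4]$ and differ by at most $\vartheta/4$. Bounding Kullback–Leibler divergence by chi-squared divergence gives $\mathrm{KL}(\mathbb P_j^n\|\mathbb P_0^n)\le n\vartheta^2$.

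Draw $j$ uniformly, and let $\pi$ be the probability that $j\in\hat{\mathcal S}$ when the data come from $\mathbb P_j$. If the data come from $\mathbb P_0$ instead, this probability is at most $m/(p-s+1)$. The data processing inequality gives
$$n\vartheta^2\ge\pi\log\{(p-s+1)/m\}-\log2 .$$
For some $j$, the probability of covering $\mathcal A_j$ is at most $\pi$. ∎

**Proof of Theorem 4.2.** We arrange the predictors on a tree and force every admissible sequence to traverse the whole tree. The notation introduced here is local to this proof.

*Step 1: the predictors.* Fix an integer $L\ge1$, and put $t=4^{7L+10}$ and $m=t^L$. For $0\le l\le L$, divide $\{1,\ldots,m\}$ into consecutive blocks of length $t^l$, called the *nodes of level $l$*. Each node of positive level has $t$ children. Define
$$\pi_l=4^{1-3l}\ \ (0\le l\le L),\qquad N_l=4^{L-l+2},\quad\nu_l=2^{L-l}\pi_l\ \ (0\le l<L),\qquad\nu_L=0 .$$
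For $1\le l\le L$, put $\epsilon_l=(\pi_l+\nu_l)/\nu_{l-1}$. Then $1/128\le\epsilon_l\le1/64$. For $l<L$, we have $N_l\ge64$ and $\nu_lN_l^{-1/2}=\pi_l/4$.

Take an orthonormal basis consisting, for $1\le i\le m$, of vectors $h_i$, $e_{il}$ $(1\le l\le L)$ and $f_{ilk}$ $(0\le l<L,\ 1\le k\le N_l)$. Put $e_{i0}=0$, and define
$$D_{ilk}=f_{ilk}-N_l^{-1/2}e_{il},\qquad\bar D_{il}=N_l^{-1/2}\sum_kD_{ilk},\qquad w_{il}=\epsilon_le_{il}+\bar D_{i,l-1}\quad(1\le l\le L).$$
The predictors are $a_j^TZ$, where $Z$ is standard normal and the $a_j$ are of three types.

* The *hubs* are the $h_i$.
* The *decoys* of a node $v$ of level $l<L$ are the $D_{ilk}$ with $i\in v$.
* The *mixtures* of a node $v$ of level $l\ge1$ are the $t^l$ vectors $t^{-l/2}\sum_{i\in v}\pm w_{il}$, with signs given by the rows of a Hadamard matrix. Such a matrix exists because $t$ is a power of two.

Let $\mathcal A$ consist of the hubs and mixtures, so that $s=(L+1)m$.

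The changes of basis $(e,f)\mapsto(e,D)$ and $(e,D)\mapsto(w,D)$ are both two-by-two block triangular. Their off-diagonal blocks have norm at most $1$, and their diagonal blocks are diagonal matrices with entries in $[1/128,1]$. Passing from the $w_{il}$ to the mixtures is an orthogonal transformation. Hence (A2) holds with an absolute constant $\kappa_0$. Any number of independent standard normal predictors may be appended, and their increments will always be zero.

*Step 2: the response.* Define
$$y_i=\sum_{l=1}^L\nu_{l-1}w_{il}=\sum_{l=1}^L\pi_le_{il}+\sum_{l=0}^{L-1}\sum_{k=1}^{N_l}\frac{\pi_l}4f_{ilk}.\tag{6.5}$$
The second equality uses $\nu_{l-1}\epsilon_l=\pi_l+\nu_l$. The $y_i$ are orthogonal, have a common norm at most $8\cdot2^L$, and lie in the span of the mixtures.

Put $\lambda_1=1$. For $i\ge2$, put $\lambda_i=4\pi_l$, where $l$ is the level of the smallest node containing $i-1$ and $i$. Let
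$$B=\sqrt2\,h_1h_1^T+\sum_{i=2}^m\lambda_i(h_{i-1}h_i^T+h_ih_{i-1}^T)+\sum_{i=1}^m(h_iy_i^T+y_ih_i^T).$$
Then $\|B\|_{\rm F}^2\le C4^Lm$.

Apply Lemma 3 with the symmetric interval, taking $(\tan\vartheta_l,\eta_l)$ to be the eigenpairs of $B/\|B\|_{\rm F}$ with nonzero eigenvalue. The column space of $B$ lies in the span of the active $a_j$, so (1.1) holds. Also $\chi\ge e^{-1/2}/2$.

For $u=u_{j|\mathcal F}$, define the *score* $\phi_j\ge0$ by $\phi_j^2=\|P_{\mathcal F}Bu\|^2+(u^TBu)^2/2$. By (2.1), the SAVE increment is
$$2\beta^2\chi^2\phi_j^2/\|B\|_{\rm F}^2,\tag{6.6}$$
and the DR increment is twice this. We now identify predictors with their vectors. Each hub is orthogonal to all other predictors, so
$$\begin{aligned}
\phi_j^2&=\sum_{i:\,h_i\in\mathcal F}(y_i^Tu_{j|\mathcal F})^2&&\text{if }a_j\text{ is not a hub},\\
\phi_j^2&=\|P_{\mathcal F}y_i\|^2+\lambda_i^21\{i=1\text{ or }h_{i-1}\in\mathcal F\}+\lambda_{i+1}^21\{h_{i+1}\in\mathcal F\}&&\text{if }a_j=h_i .
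\end{aligned}\tag{6.7}$$
The last term is absent for $i=m$.

*Step 3: the margin.* If $\mathcal F$ omits a hub, the first omitted hub has score at least $\pi_L$. Suppose instead that $\mathcal F$ contains all hubs and omits a nonempty set $R$ of mixtures. A mixture of a node $v$ of level $l$ has coefficient $\pm\nu_{l-1}t^{-l/2}$ in each $y_i$ with $i\in v$. Its squared coefficients therefore sum to $\nu_{l-1}^2\ge\pi_L^2$.

Rescale the predictors by a constant as in Section 6.1, apply Lemma 1 with $G=R$ to every $y_i$, and sum. This gives $\sum_{j\in R}\phi_j^2\ge c|R|\pi_L^2$. By (6.6), (A3) holds with margin
$$c\pi_L^2/(4^Lm)\ge c\,4^{-7L}/s.\tag{6.8}$$

*Step 4: the order of entry.* We attach a list of batches to each node. The list of a leaf $\{i\}$ consists of the hub $h_i$, followed by the batch of its decoys. The list of any other node consists of the lists of its children from left to right, then the batch of its mixtures, then the batch of its decoys if it has any. A node is *finished* if its whole list lies in $\mathcal F$.

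Give the hub $h_i$ *priority* $\lambda_i$. At level $l$, give mixtures priority $\pi_l$ and decoys priority $\pi_l/4$.

Suppose that $\mathcal F$ consists of an initial segment of the root's list and a proper, possibly empty, subset of the next batch. Call that batch *current*. We claim the following.

> Every unselected member of the current batch has score equal to its priority. Every other unselected predictor has at most $3/8$ of that score.

For $\mathcal F=\varnothing$, this is immediate from (6.7). Otherwise let $h_{i_0}$ be the last selected hub. All selected vectors involve only basis vectors with first index at most $i_0$. By (6.7), the hub $h_{i_0+1}$, if there is one, has score $\lambda_{i_0+1}$. Later hubs have score zero, as do the mixtures and decoys of nodes lying to the right of $i_0$. Nodes lying to the left of $i_0$ are finished.

It remains to consider an unfinished node $v\ni i_0$, of level $l$. The vectors $e_{il}$ and $f_{ilk}$ with $i\in v$ occur only in the mixtures and decoys of $v$ and in the mixtures of its parent. No mixture of the parent has been selected. There are two cases.

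*Case (i): $v$ has an unfinished child.* Then no mixture or decoy of $v$ is selected, so these $e_{il}$ and $f_{ilk}$ are orthogonal to all selected vectors. A decoy of $v$ equals its own residual and has norm at least $1$. By (6.5), its score is at most
$$\pi_l/4+\pi_lN_l^{-1/2}\le\tfrac32(\pi_l/4).\tag{6.9}$$
A mixture of $v$ has the form $a=\epsilon_l\bar e+\sum_{v'}z_{v'}$, where $v'$ runs over the children of $v$, and
$$\bar e=t^{-l/2}\sum_{i\in v}\pm e_{il},\qquad z_{v'}=t^{-l/2}\sum_{i\in v'}\pm\bar D_{i,l-1},\qquad\|z_{v'}\|^2\le2/t .$$
If $v'$ is finished, then $Q_{\mathcal F}z_{v'}=0$. If $v'$ lies to the right of $i_0$, then $Q_{\mathcal F}z_{v'}=z_{v'}$ is orthogonal to $y_1,\ldots,y_{i_0}$. At most one child is of neither kind. Moreover $\|Q_{\mathcal F}a\|\ge\bar e^Ta=\epsilon_l$ and $\sum_i(y_i^T\bar e)^2=\pi_l^2$. By (6.7) and Bessel's inequality, the score of $a$ is at most
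$$\pi_l+8\cdot2^L(2/t)^{1/2}/\epsilon_l\le\pi_l+\pi_L/2\le\tfrac32\pi_l ,$$
where we used $t^{1/2}=2^{7L+10}$ and $\epsilon_l\ge1/128$.

*Case (ii): $v$ has no unfinished child.* Then the current batch belongs to $v$. If $l=0$, its remaining members are orthonormal vectors $f_{i_00k}$, each with score $\pi_0/4$.

If $l\ge1$, every $h_i$ with $i\in v$ is selected, and every $\bar D_{i,l-1}$ with $i\in v$ lies in the selected span. Modulo the batches preceding them, the mixtures of $v$ equal $\epsilon_l\bar e$. These vectors $\bar e$ form an orthonormal basis of $E_v=\mathrm{Span}\{e_{il}:i\in v\}$, which is orthogonal to those preceding batches.

While the mixtures are current, an unselected mixture therefore has $u=\bar e$ and score exactly $\pi_l$. A decoy of $v$ then has residual $f_{ilk}-N_l^{-1/2}e'$ with $e'\in E_v$ and $\|e'\|\le1$, so its score obeys (6.9). Once the decoys are current, $E_v$ lies in the selected span. An unselected decoy then has $u=f_{ilk}$ and score exactly $\pi_l/4$.

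Thus current scores equal their priority, and all other scores are at most $3/2$ of their own priority. Nonzero scores occur only for $h_{i_0+1}$ and for batches of nodes containing $i_0$. If $\lambda_{i_0+1}=4\pi_l$, then among these batches $h_{i_0+1}$ comes after the decoys of level $l-1$ and before the mixtures of level $l$. In list order, their priorities therefore form a subsequence of
$$\pi_0/4,\ \ 4\pi_1,\ \ \pi_1,\ \ \pi_1/4,\ \ 4\pi_2,\ \ \pi_2,\ \ \pi_2/4,\ \ldots$$
Consecutive terms have ratio $1/4$, and the current batch is the first one not yet exhausted. This proves the claim.

*Step 5: conclusion.* Since $(3/8)^2<1/4$, the claim and (2.2) force every admissible sequence to exhaust the batches in list order. The final batch consists of the mixtures of the root, which are active. Hence all $4^{L+2}m$ decoys of level $0$ enter before $\mathcal A$ is covered. By Theorem 3.1, with probability at least $1-(np)^{-1}$,
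$$k^*\ge4^{L+2}m\ge2^Ls .$$
Finally, $\log s=\log(L+1)+L(7L+10)\log4$ lies between $9L^2$ and $25L^2$. So $2^L\ge e^{\sqrt{\log s}/8}$, and the margin (6.8) is at least $s^{-1}e^{-C_4\sqrt{\log s}}$. ∎
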